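# Attaining the Limits of Off-Policy Evaluation with History-Dependent Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

The multistep operator of Daley and Amato lets the weight of a temporal-difference error depend on all past decisions. We ask whether any off-policy estimator can do better than the best such trace. We study this question when values are only approximately Markov, so that every cut of a trace introduces some bias. We prove that, for every Markov transition function, pair of policies and state-dependent error tolerance, the minimax error is given by an optimal stopping problem for the CUSUM statistic of the importance ratios. Its solution yields both a trace and a reward function that defeats every estimator. The two errors agree with leading constant one, up to an arbitrarily small additive term and a polynomial factor in the sample size. For a constant tolerance $\epsilon$, Non-Markov Retrace with a raised clipping bound is optimal. Its error from $n$ transitions is $(1+o(1))\,\epsilon K/\log n$ in the long-horizon regime, where $K$ is the discounted Kullback–Leibler divergence between the policies. Per-decision traces of finite variance lose a logarithmic factor in this case, and a factor linear in the clipping bound when the tolerance varies.

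## 1 Introduction

An agent that evaluates one policy from the experience of another has two tools. It can reweight the rewards it observes by Importance Sampling (IS), or it can cut the trace and bootstrap from its own estimates. Reweighting needs a sample size exponential in the divergence between the policies [2]. Bootstrapping is cheap, but it treats all histories that end in the same state-action pair as interchangeable. When they are not quite interchangeable, each cut adds bias.

Per-decision methods such as Retrace [12] choose between these tools using only the current state-action pair. Daley and Amato [4] introduced an operator $\mathcal M$ whose traces may depend on the whole history, arguing that a cut made on local information can be premature. Later work corrected their convergence condition and showed that restoring a cut trace can cause divergence [5, 6]. These papers study when $\mathcal M$ converges. They do not determine how much the history is worth, or whether a still more general method could gain more from it.

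In an exact tabular Markov Decision Process (MDP), all convergent traces reach the same answer. We therefore let rewards depend on the history, and assume only that histories ending in the same pair $x$ have values within $\epsilon(x)$ of each other, as in Hutter's aggregation of histories [8]. We then ask: *can any estimator beat the best history-dependent trace?*

The closest results we know are as follows. With aliased one-step data, the optimal sup-norm amplification of approximation error is of order $1/(1-\gamma)$ [1], and trajectories need not remove worst-case hardness under function approximation [9]. Hu and Wager [7] prove that weighting by a fixed window of recent ratios attains the minimax rate over partially observed problems with a given mixing time and overlap. Other estimators combine partial IS with a model [3, 14], without matching lower bounds. Optimality for each fixed pair of policies is known for bandits [11].

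We show that the answer is essentially no, separately for every transition function and pair of policies, and without mixing assumptions. The main step is a duality: one Bellman equation describes both where a bounded trace should be cut and how much value an adversary can hide from the data. We then identify an optimal model-free trace for constant $\epsilon$, and measure what per-decision traces lose.

## 2 Preliminaries

Let $\mathcal X=\mathcal S\times\mathcal A$ be a finite set of state-action pairs, $P$ a Markov transition function, $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. The target and behavior policies are $\pi$ and $\mu$, with $\mu(a|s)>0$ whenever $\pi(a|s)>0$. We write $P_\pi$ for the transition matrix on $\mathcal X$ under $\pi$. Let $\rho(s,a)=\pi(a|s)/\mu(a|s)$, with $0/0=0$, and let $\rho_{\max}$ be its largest value.

A history is a sequence $\mathcal F_t=(x_0,\dots,x_t)$ with $x_k=(s_k,a_k)$. We put $\rho_t=\rho(x_t)$ and $\Pi_t=\prod_{k=1}^t\rho_k$. Expectations are conditioned on $x_0=x$, vector inequalities are element wise, and $\|\cdot\|$ is the maximum norm.

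A *reward model* assigns to each history a distribution on $[-1,1]$ with mean $R(\mathcal F_t)$. Given the trajectory, the rewards $r_t$ are drawn independently from these distributions. The value of a history is
$$Q^\pi(\mathcal F_t)=\mathbb E_\pi\Big[\sum_{k\ge t}\gamma^{k-t}R(\mathcal F_k)\,\Big|\,\mathcal F_t\Big].$$
We wish to estimate $Q^\pi(x)$, the value of the one-element history $(x)$.

Fix a *tolerance* $\epsilon\colon\mathcal X\to[0,1]$ with $\|\epsilon\|>0$. A reward model is **$\epsilon$-Markov** if, for every $x$, the values of any two histories ending in $x$ differ by at most $\epsilon(x)$.

An *estimator* knows $P,\pi,\mu,\gamma,\epsilon$ and observes $n$ transitions in total. It may start episodes at any pair and end them at any time, adaptively. After the first pair, each episode follows $\mu$. Its output $\hat Q$ is an arbitrary function of the data. The minimax error is
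$$\mathcal E_n(x)=\inf_{\text{estimators}}\ \sup_{\epsilon\text{-Markov models}}\mathbb E\,|\hat Q(x)-Q^\pi(x)|.$$
Only the rewards vary in this supremum.

We will use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$.

### 2.1 Multistep Operators and Their Cuts

For a table $Q\in\mathbb R^{\mathcal X}$, let $\delta_t=r_t+\gamma\sum_a\pi(a|s_{t+1})Q(s_{t+1},a)-Q(x_t)$. The operator of [4] is
$$(\mathcal MQ)(x)=Q(x)+\mathbb E_\mu\Big[\sum_{t\ge0}\gamma^t\beta_t\delta_t\Big],\qquad \beta_t=\beta(\mathcal F_t),\quad\beta_0=1. \tag{1}$$
We call $\beta$ **admissible** if $0\le\beta_t\le\rho_t\beta_{t-1}$ always. This is the convergence condition of [5], which replaced the insufficient condition $\beta_t\le\Pi_t$ of [4].

As in [16], we view an admissible trace as a randomized stopping time. Along a trajectory drawn from $\pi$, the ratio $h_t=\beta_t/\Pi_t$ is nonincreasing and starts at $1$. Draw an independent uniform $U\in(0,1)$ and define the *cut*
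$$\tau=\min\{t:h_t<U\}.$$
Given the trajectory, $\tau>t$ with probability $h_t$. Let $(ZQ)(x)=\mathbb E_\pi[\gamma^\tau Q(x_\tau)]$, where terms with $\tau=\infty$ are zero. Then $Z\ge0$ and $\|Z\|\le\gamma$.

Restarting the trace at each cut with a fresh $U$ gives cuts $\tau_1<\tau_2<\cdots$, and we set $\tau_0=0$. The **cost** of $\beta$ is
$$b_\beta=\sum_{k\ge1}Z^k\epsilon,\qquad\text{that is,}\qquad b_\beta(x)=\mathbb E_\pi\Big[\sum_{k\ge1}\gamma^{\tau_k}\epsilon(x_{\tau_k})\Big]. \tag{2}$$

### 2.2 Example Algorithms

**Importance Sampling: $\beta_t=\Pi_t$.**
It never cuts and has cost zero, but its weights can grow exponentially.

**Per-decision traces: $\beta_t=\prod_{k=1}^tc(x_k)$, where $c=\ell\rho$ and $\ell\colon\mathcal X\to[0,1]$.**
Given the trajectory, time $t\ge1$ is a cut with probability $1-\ell(x_t)$, so
$$b_\beta(x)=\mathbb E_\pi\Big[\sum_{t\ge1}\gamma^t(1-\ell(x_t))\,\epsilon(x_t)\Big]. \tag{3}$$
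Retrace is the case $c=\min(1,\rho)$.

**Non-Markov Retrace with bound $d\ge1$: $\beta_t=\min(d,\beta_{t-1}\rho_t)$.**
The case $d=1$ was proposed in [12] and studied in [4, 5]. We denote the cost by $b^{\mathrm{NR}}_d$.

## 3 Analysis

We first show that the cost of a trace is its worst-case bias. We then construct a bounded trace whose cost is a lower bound for every estimator.

### 3.1 The Error of a Trace

**Lemma 1.** *If $\beta$ is admissible, then $\mathcal M$ is affine with linear part $Z$. Its unique fixed point $Q_\beta$ satisfies $\|Q_\beta\|\le H$, and*
$$\max_{\epsilon\text{-Markov models}}|Q_\beta(x)-Q^\pi(x)|=b_\beta(x).$$

The proof is in Appendix A.1. To find $Q_\beta$ from data, we apply a sampled version of (1).

> **Algorithm 1 (sampled iteration of $\mathcal M$).** Set $Q_0=0$. For $k=0,\dots,T-1$ and each $x\in\mathcal X$:
> 1. Draw $m$ new episodes of $T$ transitions from $x$.
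> 2. Average $Q_k(x)+\sum_{t<T}\gamma^t\beta_t\delta_t$ over these episodes, computing $\delta_t$ from $Q_k$.
> 3. Clip the average to $[-H,H]$ to obtain $Q_{k+1}(x)$.

**Theorem 1.** *Let $\beta$ be admissible with $\beta_t\le d$ always. Algorithm 1 uses $|\mathcal X|mT^2$ transitions, and for every $\epsilon$-Markov model,*
$$\mathbb E|Q_T(x)-Q^\pi(x)|\le b_\beta(x)+2H^3\sqrt{d/m}+3H^3\gamma^T.$$

*Proof.* Since $\|Q_k\|\le H$, we have $|\delta_t|\le1+\gamma H+H=2H$. Admissibility gives $\mathbb E_\mu\beta_t\le1$, and hence $\mathbb E_\mu\beta_t^2\le d$. By Minkowski's inequality, the sum in step 2 has standard deviation at most $2H^2\sqrt d$ given $Q_k$. Omitting the terms $t\ge T$ changes its mean by at most $2H^2\gamma^T$.

Clipping cannot increase the distance to $Q_\beta(x)$. Therefore the vector $D_k=\mathbb E|Q_k-Q_\beta|$ satisfies
$$D_{k+1}\le ZD_k+2H^2\big(\sqrt{d/m}+\gamma^T\big).$$
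Iterating from $\|D_0\|\le H$ gives $\|D_T\|\le H\gamma^T+2H^3(\sqrt{d/m}+\gamma^T)$. Lemma 1 completes the proof. ∎

### 3.2 The Error of an Arbitrary Estimator

Page's CUSUM statistic [13] for detecting a switch from $\mu$ to $\pi$ is
$$y_0=1,\qquad y_t=\max(1,\,y_{t-1}\rho_t).$$
It is the largest product of ratios over a (possibly empty) window ending at $t$. Consider the following stopping problem under $\pi$. At any pair $x$ we may pay $\epsilon(x)$ to reset the statistic to $1$, and we must do so whenever it exceeds a level $d\ge1$.

For bounded $V\colon\mathcal X\times[1,\infty)\to\mathbb R$, let
$$(\mathcal LV)(x,y)=\gamma\sum_{x'}P_\pi(x,x')\,V\big(x',\max(1,y\rho(x'))\big).$$
The Bellman equation of the stopping problem is
$$V(x,y)=\begin{cases}\min\{\epsilon(x)+(\mathcal LV)(x,1),\ (\mathcal LV)(x,y)\},&y\le d,\\[2pt] \epsilon(x)+(\mathcal LV)(x,1),&y>d.\end{cases} \tag{4}$$

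**Lemma 2.** *Equation (4) has a unique bounded solution $V$, which is nonnegative and nondecreasing in $y$. Writing $u_d(x)=V(x,1)$, we have*
$$(\mathcal LV)(x,1)=u_d(x)\le V(x,y)\le u_d(x)+\epsilon(x). \tag{5}$$
*Let $\tau^\star$ be the first $t\ge1$ with $V(x_t,y_t)=u_d(x_t)+\epsilon(x_t)$. The trace*
$$\beta^\star_t=\Pi_t\,\mathbf 1\{t<\tau^\star\}$$
*is admissible, is bounded by $d$, and has cost $u_d$.*

The proof is in Appendix A.2. Thus $\beta^\star$ uses full IS until the CUSUM statistic crosses a threshold that depends on the current pair. Our main theorem shows that its cost is unavoidable.

**Theorem 2.** *For all $P,\pi,\mu,\gamma,\epsilon$, all $d\ge1$, all $n$ and all $x$,*
$$\mathcal E_n(x)\ge\Big(1-\|\epsilon\|\sqrt{2n/d}\Big)\,u_d(x).$$

*Proof.* We construct an $\epsilon$-Markov model with value $u_d$ whose nonzero mean rewards are almost never encountered under $\mu$. We cannot simply pay a reward at each optimal reset, because voluntary resets may be frequent in the data. Instead we make those resets random and unpaid.

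**Part 1: The hidden reward.** For $y\le d$, equations (4) and (5) give $(\mathcal LV)(x,1)\le V(x,y)\le(\mathcal LV)(x,y)$. Choose $\theta(x,y)\in[0,1]$ that expresses $V(x,y)$ as a convex combination of these bounds, with weight $\theta$ on the upper one. For $y>d$, put $\theta(x,y)=0$. In both cases,
$$V(x,y)=\epsilon(x)\mathbf 1\{y>d\}+\theta(x,y)(\mathcal LV)(x,y)+(1-\theta(x,y))(\mathcal LV)(x,1). \tag{6}$$

Attach an auxiliary process to the trajectory, using independent randomness. Start with $z_0=1$. At time $t$, set $\tilde z_t=z_t$ with probability $\theta(x_t,z_t)$ and $\tilde z_t=1$ otherwise. Then set $z_{t+1}=\max(1,\tilde z_t\rho_{t+1})$. Call $t$ an *alarm* if $z_t>d$.

Under $\pi$, the process $(x_t,z_t)$ is a Markov chain. Equation (6) says that $V$ is its value function when $\epsilon(x_t)$ is paid at each alarm. Define
$$R(\mathcal F_t)=\epsilon(x_t)\Pr(z_t>d\mid\mathcal F_t).$$
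This probability is over the auxiliary randomness only, so it does not depend on which policy generated the history. By the tower property,
$$Q^\pi(\mathcal F_t)=\mathbb E[V(x_t,z_t)\mid\mathcal F_t].$$
By (5), this value lies between $u_d(x_t)$ and $u_d(x_t)+\epsilon(x_t)$. The mean rewards $R$ therefore define an $\epsilon$-Markov model with $Q^\pi(x)=u_d(x)$. Likewise, $-R$ defines one with $Q^\pi(x)=-u_d(x)$.

**Part 2: Alarms are rare under $\mu$.** Attach an auxiliary process to each observed episode. Suppose that $t$ is an alarm, and let $i<t$ be the last time with $\tilde z_i=1$. Such a time exists because $\tilde z_0=1$. Then $\rho_{i+1}\cdots\rho_t=z_t>d$. Every alarm forces a reset, so distinct alarms have distinct indices $i$.

Now fix one of the $n$ observed transitions. The product of the ratios that follow it, frozen when its episode ends, is a nonnegative martingale started at $1$. By Ville's inequality it exceeds $d$ with probability at most $1/d$. The data thus contain at most $n/d$ alarms in expectation, whatever the reward model and the sampling strategy. It follows that
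$$\mathbb E\sum_{\text{observed }\mathcal F_t}R(\mathcal F_t)^2\le\|\epsilon\|^2n/d. \tag{7}$$

**Part 3: Conclusion.** We use the two-point method [15]. Let $\mathbb P_+$, $\mathbb P_-$ and $\mathbb P_0$ be the laws of the data when rewards take values $\pm1$ with means $R$, $-R$ and $0$. A sign with mean $r$ has KL divergence at most $r^2$ from a fair sign. The chain rule and (7) give $\mathrm{KL}(\mathbb P_\pm\|\mathbb P_0)\le\|\epsilon\|^2n/d$. By Pinsker's inequality and the triangle inequality,
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\|\epsilon\|\sqrt{2n/d}.$$
Every number $q$ satisfies $|q-u_d(x)|+|q+u_d(x)|\ge2u_d(x)$. Integrating against $\min(\mathbb P_+,\mathbb P_-)$ yields
$$\mathbb E_+|\hat Q(x)-u_d(x)|+\mathbb E_-|\hat Q(x)+u_d(x)|\ge2u_d(x)\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).$$
At least one of the two errors is half of this quantity or more. ∎

Combining the two theorems answers our question.

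**Corollary 1.** *Let $\eta\in(0,1)$ and $n\ge\|\epsilon\|^{-2}$. Put*
$$d=\frac{2n\|\epsilon\|^2}{\eta^2},\qquad T=\Big\lceil H\log\frac{6H^3}{\eta\|\epsilon\|}\Big\rceil,\qquad\Lambda=|\mathcal X|\,T^2\Big\lceil\frac{32H^6}{\eta^4}\Big\rceil.$$
*With the trace $\beta^\star$ and $\Lambda n$ transitions, Algorithm 1 satisfies, for every $\epsilon$-Markov model and every $x$,*
$$\mathbb E|Q_T(x)-Q^\pi(x)|\le u_d(x)+\eta\|\epsilon\|\le\frac{\mathcal E_n(x)}{1-\eta}+\eta\|\epsilon\|.$$

*Proof.* Take $m=n\lceil32H^6/\eta^4\rceil$. Each of the last two terms in Theorem 1 is then at most $\eta\|\epsilon\|/2$, and Theorem 2 gives $\mathcal E_n\ge(1-\eta)u_d$. ∎

The factor $\Lambda$ does not depend on $n$ or on the policies, whereas the sample sizes of interest extend to $e^{\Theta(H)}$. It also matters at only a few scales. Fix $x$ and consider the sample sizes $n,\Lambda n,\Lambda^2n,\dots$ Along this sequence, $\mathcal E(x)+\eta\|\epsilon\|$ is nonincreasing and lies between $\eta\|\epsilon\|$ and $H+\eta\|\epsilon\|$. It can fall by a factor greater than $1+\eta$ at most $\log(1+H/(\eta\|\epsilon\|))/\log(1+\eta)$ times. After every other step, the error of the trace is at most $\frac{1+\eta}{1-\eta}(\mathcal E(x)+\eta\|\epsilon\|)$ at the *same* sample size.

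### 3.3 Constant Tolerance

When $\epsilon$ is constant, there is no need to solve (4). Define
$$K(x)=\mathbb E_\pi\Big[\sum_{t\ge1}\gamma^t\,\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\mu(\cdot|s_t)\big)\Big].$$
Let $S_t=\log\Pi_t$ and $S^*_t=\max_{0\le k\le t}S_k$. Let $G$ be an independent time with $\Pr(G\ge t)=\gamma^t$. Then $\mathbb E_\pi S_G=K(x)$, and $b_\beta(x)/\epsilon$ is the expected number of cuts up to time $G$. We need the following relative of Doob's $L\log L$ inequality, proved in Appendix A.3.

**Lemma 3.** $\mathbb E_\pi S_G^*\le K(x)+\sqrt{2K(x)}$.

**Theorem 3.** *Let $\epsilon$ be constant and $d\ge1$. Non-Markov Retrace has the least cost, at every $x$, among all admissible traces bounded by $d$. In particular $b_d^{\mathrm{NR}}\le u_d$, so it can replace $\beta^\star$ in Corollary 1. Moreover,*
$$b^{\mathrm{NR}}_d\le\epsilon\,\frac{K+\sqrt{2K}}{\max(1,\log d)}\qquad\text{and}\qquad(\epsilon+u_d)\log(d\rho_{\max})\ge\epsilon K. \tag{8}$$

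*Proof.* **Part 1: Optimality.** A trace bounded by $d$ and restarted at time $\sigma$ has $h_t\le de^{S_\sigma-S_t}$. It is therefore cut no later than the first $t>\sigma$ with
$$S_t>S_\sigma+\log(d/U). \tag{9}$$
For Non-Markov Retrace, $h_t=\min(h_{t-1},de^{S_\sigma-S_t})$, so the cut occurs at exactly this time. By induction, its cuts satisfy $S_{\tau_k}=S^*_{\tau_k}$.

Let $\sigma_k$ be the cuts of another admissible trace bounded by $d$, generated from the same trajectory and the same uniform variables $U_1,U_2,\dots$ Suppose that $\sigma_k\le\tau_k$ and $\tau_{k+1}<\infty$. Then
$$S_{\tau_{k+1}}>S_{\tau_k}+\log(d/U_{k+1})\ge S_{\sigma_k}+\log(d/U_{k+1}),$$
so $\sigma_{k+1}\le\tau_{k+1}$ by (9). Hence $\sigma_k\le\tau_k$ for all $k$, and optimality follows from (2).

**Part 2: Upper bound.** By (9), $S^*$ grows by at least $\log d$ from one cut to the next. Thus $(b_d^{\mathrm{NR}}/\epsilon)\log d\le\mathbb E_\pi S_G^*$.

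Also, if $\sigma$ is the last cut before $t$, then $h_t=\min(1,de^{S_\sigma-S^*_t})$. Given the trajectory and the earlier cuts, a cut at $t$ has probability
$$1-h_t/h_{t-1}\le1-e^{-(S_t^*-S^*_{t-1})}\le S_t^*-S^*_{t-1}.$$
Summing gives $b_d^{\mathrm{NR}}/\epsilon\le\mathbb E_\pi S_G^*$. Lemma 3 now yields the first inequality of (8).

**Part 3: Lower bound.** If $\beta^\star$ is cut $N$ times up to time $G$, these cuts split $\{1,\dots,G\}$ into at most $N+1$ segments. The product of ratios in each segment is at most $d\rho_{\max}$. Hence $S_G\le(N+1)\log(d\rho_{\max})$, and we take expectations. ∎

**Corollary 2.** *Consider any sequence of problems with constant tolerances in which $n\to\infty$,*
$$\log\big(H|\mathcal X|\rho_{\max}/\epsilon\big)=o(\log n)\qquad\text{and}\qquad\log n=o(K(x)).$$
*Then*
$$\mathcal E_n(x)=(1+o(1))\,\frac{\epsilon K(x)}{\log n},$$
*and Non-Markov Retrace attains this error with $n$ transitions.*

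*Proof.* Take $\eta=1/\log n$, so that $\Lambda=n^{o(1)}$. For the lower bound, use Theorem 2 and (8) with $d=2n\epsilon^2/\eta^2$. For the upper bound, use Theorem 1 and (8) with the parameters of Corollary 1 for sample size $\lfloor n/\Lambda\rfloor$. In both cases $\log d=(1+o(1))\log n$, and additive terms of order $\epsilon$ are negligible. ∎

In words, $n$ samples pay for reweighting across about $\log n$ nats of divergence, and every further stretch of that length costs $\epsilon$.

### 3.4 Per-Decision Traces

We now ask whether the history was needed. Say that a trace has *bounded moments of order $\alpha$* if $\sup_t\mathbb E_\mu(\gamma^t\beta_t)^\alpha<\infty$. With independent reward noise, the case $\alpha=2$ is necessary for the update in (1) to have finite variance.

Let $g(s)=1-\sum_a\sqrt{\pi(a|s)\mu(a|s)}$ be the squared Hellinger distance. The next lemma, proved in Appendix A.4, supplies a good per-decision trace.

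**Lemma 4.** *There is a per-decision trace with $\mathbb E_\mu[c^2\mid s]\le1$ and $\mathbb E_\pi[1-\ell\mid s]\le6g(s)$ in every state.*

**Theorem 4.**

*(a) For constant $\epsilon$, the trace of Lemma 4 has cost at most $(3\log d+15)(\epsilon+b_d^{\mathrm{NR}})$ on every problem, for every $d\ge1$.*

*(b) For every $d>1$, there is a problem with constant $\epsilon$ on which every per-decision trace with bounded second moments has cost at least $\frac19(\log d)(\epsilon+b_d^{\mathrm{NR}})$.*

*(c) For every $d\ge5$, there is a problem with nonconstant $\epsilon$ and an admissible trace $\beta\le d$ with the following property. For every $\alpha\in(1,2]$, every per-decision trace with bounded moments of order $\alpha$ has cost at least $(d^{\alpha-1}/32-1)\,b_\beta$.*

*The problems in (b) and (c) have one state and two actions.*

*Proof.* **Part (a).** Let $A_t=\sum_{k=1}^tg(s_k)$. Since $\mathbb E_\pi[\rho^{-1/2}\mid s]=1-g(s)\le e^{-g(s)}$, the process $\Pi_t^{-1/2}e^{A_t}$ is a supermartingale under $\pi$. Before the first cut $\tau$ of Non-Markov Retrace, $\Pi_t\le d/U$. Ville's inequality gives
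$$\Pr(A_{\tau-1}>z\mid U)\le e^{-z}\sqrt{d/U}.$$
Integrating, $\mathbb E_\pi[A_{\tau-1}\mid U]\le\frac12\log(d/U)+1$. Since $g\le1$ and $\mathbb E\log(1/U)=1$, we obtain $\mathbb E_\pi A_\tau\le\frac12\log d+\frac52$ from every starting pair. Splitting the trajectory at the cuts,
$$\mathbb E_\pi\sum_{t\ge1}\gamma^tg(s_t)\le\Big(\tfrac12\log d+\tfrac52\Big)\sum_{k\ge0}\mathbb E_\pi\gamma^{\tau_k}=\Big(\tfrac12\log d+\tfrac52\Big)\Big(1+\frac{b_d^{\mathrm{NR}}}{\epsilon}\Big).$$
The claim follows from (3) and Lemma 4.

**Part (b).** Let $\mu$ be uniform and let the two ratios be $1\pm\Delta$, with $\Delta\in(0,1)$ fixed. Then $K\le\gamma H\Delta^2$, and $K\to\infty$ as $\gamma\to1$. Assume $\gamma^{-2}\le1+\Delta^2/2$.

A per-decision trace is cut with probability $q=\mathbb E_\mu[\rho-c]$ per step. Since $c^2\ge\rho^2-4(\rho-c)$, bounded second moments require
$$1+\Delta^2-4q\le\mathbb E_\mu c^2\le\gamma^{-2}.$$
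Thus $q\ge\Delta^2/8$, and the cost is $\epsilon\gamma Hq\ge\epsilon K/8$. By (8), $(\log d)(\epsilon+b_d^{\mathrm{NR}})\le\epsilon(\log d+K+\sqrt{2K})$. This is at most $9\epsilon K/8$ when $\gamma$ is close enough to $1$.

**Part (c).** Let $p=1/d$ and $\gamma\ge1-p$. Name the actions $0$ and $1$, and set
$$\pi(1)=p,\qquad\mu(1)=p^2,\qquad\epsilon(0)=p,\qquad\epsilon(1)=1.$$
Then $\rho(1)=d$ and $\rho(0)=1/(1+p)$. Let $\beta_t=\Pi_t$ up to and including the first $t\ge1$ with $a_t=1$, and let $\beta_t=0$ afterwards. This trace is admissible and bounded by $d$. A cut at time $t$ requires $t\ge2$ and $a_{t-1}=1$. Since $\mathbb E_\pi\epsilon(a_t)\le2p$, we get $b_\beta\le2\gamma Hp^2$.

By (3), a per-decision trace has cost
$$\gamma H\big[(1-p)\,p\,(1-\ell(0))+p\,(1-\ell(1))\big].$$
If $\ell(1)<\frac12$, this is at least $(d/4)\,b_\beta$ and we are done. Otherwise, bounded moments of order $\alpha$ require
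$$1+3p\ \ge\ \gamma^{-\alpha}\ \ge\ \mathbb E_\mu c^\alpha\ \ge\ \frac{p^{2-\alpha}}4+\ell(0)^2\,\frac{1-p}{1+p}\ \ge\ \frac{p^{2-\alpha}}4+1-2(1-\ell(0))-2p,$$
where the first inequality uses $p\le\frac15$. Hence $(1-\ell(0))/p\ge d^{\alpha-1}/8-5/2$. The cost is then at least
$$\tfrac12\gamma Hp\,(1-\ell(0))\ \ge\ \frac{1-\ell(0)}{4p}\,b_\beta\ \ge\ \Big(\frac{d^{\alpha-1}}{32}-\frac58\Big)b_\beta.\qquad∎$$

Part (c) shows what the history provides. The large ratio occurs at the pair where bootstrapping is least reliable. A history-dependent trace remembers the ratio and cuts one step later, when cutting is usually cheap. A per-decision trace must either cut at the unreliable pair, or cut at the reliable pair whether or not a large ratio preceded it.

## 4 Discussion

### 4.1 Theoretical Contributions

**Optimality on every problem.** Theorem 2 fixes the dynamics, both policies, the tolerance and the starting pair. It applies to all estimators, including model-based and doubly robust methods, Truncated IS, and traces that restore earlier cuts. Within the slack of Corollary 1, nothing is lost by using the operator of [4] under the condition of [5].

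**Connection to change detection.** Value can be hidden from a learner by paying it only after a detector has concluded that the actions come from $\pi$. The learner sees such rewards only at false alarms, while the target policy collects one after each detection delay. Corollary 2 parallels Lorden's theorem [10] that the optimal delay is asymptotic to the logarithm of the mean time between false alarms, divided by the KL divergence.

**Hidden dynamics.** Suppose that transitions also depend on the history, as they do under general state aliasing. The upper bound in Lemma 1 and the proof of Theorem 1 are unchanged, with $b_\beta=\sum_{k\ge1}Z^k\epsilon$. In the expectation in (2), the environment is now restarted along with the trace at each cut.

Lemma 3 and the first estimate in Part 2 of Theorem 3 still apply to this restarted process, since they use only that actions are drawn from $\pi$. If the KL divergence is at most $\kappa$ in every state, Non-Markov Retrace therefore has cost at most $\epsilon(\kappa H+\sqrt{2\kappa H})/\log d$ for $d>1$. One-state problems match this bound in the regime of Corollary 2. For this larger class, trajectories thus give a worst-case factor $\kappa H/\log n$, compared with the factor of order $H$ for aliased one-step data [1].

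### 4.2 Practical Concerns

**Memory.** Beyond the IS product, $\beta^\star$ needs only the scalar $y_t$ and one threshold per state-action pair.

**Unknown dynamics.** The thresholds depend on $P$, but an estimate suffices. Suppose that $\hat P$ is within $\xi$ of $P$ in total variation at every pair. The laws of $\mathcal F_t$ then differ by at most $t\xi$, so (2) changes by at most $\|\epsilon\|\xi H^2$ for every trace. Also, the operator in (4) changes by at most $\|\epsilon\|\xi H$ on functions with values in $[0,\|\epsilon\|H]$, so $u_d$ changes by at most $\|\epsilon\|\xi H^2$. The trace computed from $\hat P$ therefore has cost at most $u_d+2\|\epsilon\|\xi H^2$.

**Choice of clipping bound.** Corollary 1 takes $d$ proportional to the number of samples. Keeping $d=1$ gives up the factor $\log n$ in (8).

### 4.3 Consequences for Specific Algorithms

**Retrace.** For constant $\epsilon$, equation (3) shows that its cost is $\epsilon$ times the discounted sum of total variation distances between the policies. Take the one-state problem with ratios $1\pm\Delta$, now with $\Delta=H^{-1/2}$. The cost is $\epsilon\gamma\sqrt H/2$.

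**Non-Markov Retrace.** On the same problem $K\le1$, so its cost is at most $(1+\sqrt2)\epsilon$ even with $d=1$. The two methods have the same bound on their weights, yet their worst-case biases differ by a factor of at least order $\sqrt H$. This gives a quantitative form of the advantage anticipated in [4, 12].

## 5 Conclusion

When values are approximately Markov, a single stopping problem describes both a near-optimal trace and the error that no estimator can avoid. History-dependent traces reach this limit on every problem with Markov dynamics, and Non-Markov Retrace reaches it when the tolerance is constant. Per-decision traces of finite variance do not.

Several questions remain. We have not optimized the factor $\Lambda$, and the additive term in Corollary 1 leaves open the exact rate when the error is far below $\|\epsilon\|$. Algorithm 1 assumes that episodes can start at any pair. For hidden dynamics we have only a worst-case result, and we have not considered control.

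## A Proofs

### A.1 Proof of Lemma 1

Admissibility implies that $\beta_t=0$ whenever $\Pi_t=0$. Changing measure from $\mu$ to $\pi$ and using the definition of $\tau$,
$$\mathbb E_\mu[\beta_t\delta_t]=\mathbb E_\pi\big[\mathbf 1\{t<\tau\}\big(R(\mathcal F_t)+\gamma Q(x_{t+1})-Q(x_t)\big)\big].$$
The sum in (1) telescopes to
$$(\mathcal MQ)(x)=\mathbb E_\pi\Big[\sum_{t<\tau}\gamma^tR(\mathcal F_t)+\gamma^\tau Q(x_\tau)\Big].$$
So $\mathcal M$ has linear part $Z$ and is a contraction. It maps $[-H,H]^{\mathcal X}$ into itself, which gives $\|Q_\beta\|\le H$.

The event $\{\tau=t\}$ depends only on $\mathcal F_t$ and $U$. Hence $Q^\pi(x)$ equals the same expectation with $Q^\pi(\mathcal F_\tau)$ in place of $Q(x_\tau)$. Subtracting,
$$Q_\beta-Q^\pi=Z(Q_\beta-Q^\pi)+w,\qquad w(x)=\mathbb E_\pi\big[\gamma^\tau\big(Q^\pi(x_\tau)-Q^\pi(\mathcal F_\tau)\big)\big].$$
For an $\epsilon$-Markov model, $|w|\le Z\epsilon$. Therefore $|Q_\beta-Q^\pi|\le\sum_{k\ge0}Z^k|w|\le b_\beta$.

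For equality, take the deterministic rewards
$$R(\mathcal F_t)=\gamma(P_\pi\epsilon)(x_t)-\epsilon(x_t)\mathbf 1\{t\ge1\},$$
which lie in $[-1,1]$. Telescoping gives $Q^\pi(\mathcal F_t)=-\epsilon(x_t)\mathbf 1\{t\ge1\}$. This model is $\epsilon$-Markov and has $w=Z\epsilon$. ∎

### A.2 Proof of Lemma 2

The right side of (4) is a $\gamma$-contraction on bounded functions. It preserves nonnegativity and monotonicity in $y$, so its unique fixed point has both properties. Setting $y=1$ gives $V(x,1)=(\mathcal LV)(x,1)$. The inequalities in (5) follow from monotonicity and from (4).

The trace $\beta^\star$ is admissible, since it is multiplied by $\rho_t$ until it is set to zero permanently. Its cut is $\tau^\star$. If $1\le t<\tau^\star$, then $V(x_t,y_t)<u_d(x_t)+\epsilon(x_t)$. By (4), this forces $y_t\le d$ and $V(x_t,y_t)=(\mathcal LV)(x_t,y_t)$. Both conclusions also hold at $t=0$.

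The first conclusion gives $\beta^\star_t=\Pi_t\le y_t\le d$. The second shows that $\gamma^tV(x_t,y_t)$, stopped at $\tau^\star$, is a bounded martingale under $\pi$. Consequently $u_d=Z(u_d+\epsilon)$, and so $u_d=\sum_{k\ge1}Z^k\epsilon$. ∎

### A.3 Proof of Lemma 3

Let $w_t=e^{S^*_t-S_t}$. If $S_t^*=S^*_{t-1}$, then $w_t=w_{t-1}/\rho_t$. Otherwise $w_t=1$ and $w_{t-1}/\rho_t=e^{-(S^*_t-S^*_{t-1})}$. In both cases,
$$w_t\le w_{t-1}/\rho_t+S^*_t-S^*_{t-1}.$$
Under $\pi$, the conditional mean of $1/\rho_t$ given the past is at most $1$. Hence $\mathbb E_\pi w_t\le1+\mathbb E_\pi S_t^*$ for all $t$.

Write $M=\mathbb E_\pi S_G^*$, which is finite because $S_t^*\le t\log\rho_{\max}$. Jensen's inequality gives
$$M-K=\mathbb E_\pi\log w_G\le\log(1+M).$$
The function $z-\log(1+z)$ is strictly increasing for $z\ge0$. At $z=K+\sqrt{2K}$ it is at least $K$, because $1+\sqrt{2K}+K\le e^{\sqrt{2K}}$. Therefore $M\le K+\sqrt{2K}$. ∎

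### A.4 Proof of Lemma 4

Fix a state. Let $\bar\rho=\min(\rho,2)$ and $v=\mathbb E_\mu(\bar\rho-1)^2$, and take $c=\bar\rho/\sqrt{1+v}\le\rho$. Since $\mathbb E_\mu\bar\rho^2=v+2\mathbb E_\mu\bar\rho-1\le1+v$, we have $\mathbb E_\mu c^2\le1$. Using $(1+v)^{-1/2}\ge1-v/2$,
$$\mathbb E_\pi[1-\ell]=1-\mathbb E_\mu c\le\mathbb E_\mu\Big[\tfrac12(\bar\rho-1)^2+\rho-\bar\rho\Big].$$
The integrand is at most $3(\sqrt\rho-1)^2$. For $\rho\le2$ this holds because $(\sqrt\rho+1)^2\le6$. For $\rho>2$ the difference between the two sides is $2(\sqrt\rho-\frac32)^2$. Finally, $\mathbb E_\mu(\sqrt\rho-1)^2=2g(s)$. ∎
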